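\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\op}{\operatorname}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\setH}{\mathsf{H}}
\newcommand{\NC}{\mathsf{N}}
\newcommand{\fineass}{\hfill{\small$\blacksquare$}}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\LARGE \bf A bisector proof of convergence for distributed forward-backward-forward generalized Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

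\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the distributed forward-backward-forward algorithm of Franci, Staudigl and Grammatico converges to a variational generalized Nash equilibrium of a monotone game, whenever one exists. The proof locates the solutions on one side of a perpendicular bisector and then selects a nearest point in a compact set. It needs no maximal monotonicity, no estimate of the progress per step and no limit of residuals. The argument extends to the forward-backward-half-forward algorithm, whose stated step-size bound we show to be too large and correct.
\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium problem, agents minimize interdependent costs subject to shared constraints \cite{FK}. The equilibria at which all agents pay the same price for those constraints are called variational (v-GNE). Yi and Pavel \cite{YP} expressed them as zeros of a monotone operator that can be evaluated over a communication network. Franci, Staudigl and Grammatico \cite{FSG} applied Tseng's \emph{forward-backward-forward} (FBF) method \cite{Tseng} to this operator. Their main result \cite[Th.~1]{FSG} is convergence to a v-GNE without strong monotonicity. For strongly monotone games, they also consider the \emph{forward-backward-half-forward} (FBHF) method of \cite{BD}.

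The shortest convergence proofs for FBF that we know are the one through the hybrid proximal extragradient method \cite{SS}, \cite[Secs.~4, 6]{Sv} and the direct one in \cite[Th.~3]{Le}. Like \cite{Tseng,FSG}, they bound the progress of each step from below by a fixed multiple of a squared residual, deduce that the residual vanishes, and extract a convergent subsequence. They then pass to the limit in an inclusion, using maximal monotonicity of a sum, and conclude by an Opial-type lemma. For finite-dimensional variational inequalities, continuity can replace maximality, while the other steps remain \cite{BCV}.

In this paper we prove the theorem without measuring progress at all. Let one iteration lead from $v$, through an intermediate point $u\neq v$, to $v^+$, and consider the perpendicular bisector of $v$ and $v^+$. The step-size bound puts $u$ strictly on the side of $v^+$. Monotonicity puts every solution at least as far on that side as $u$. Hence each step moves strictly closer to every solution. In the closure of the orbit, a point nearest to a given solution cannot be moved closer, so it is a solution, and it is the limit.

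The full proof, including the reduction from the game, consists of Lemmas \ref{lem:op} and \ref{lem:zer} and Propositions \ref{prop:step} and \ref{prop:conv}. The only result it borrows from convex analysis is that proximal maps exist and are continuous. It does rely on the finite dimension of the game, whereas \cite{Tseng,SS,Sv,Le} also cover Hilbert spaces.

Several ingredients are known. The inclusion \eqref{eq:incl} appears in \cite{Tseng,SS}, and the bisector is a geometric reading of the identity behind \cite[Lem.~2.9]{Sv}; see \cite{Comb} for a general treatment of splitting methods by half-spaces. Proposition \ref{prop:conv} is the classical convergence principle for paracontractions \cite{DM,EKN}, proved here by the minimization device commonly used for Edelstein's theorem \cite{Ed}. Lemma \ref{lem:zer} is due to \cite{YP}. Our contribution is to combine them so that the quantitative estimate, and the steps that depend on it, are no longer needed.

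Three statements in \cite{FSG} need care, as the examples in Section \ref{sec:ex} show. The existence of a v-GNE does not follow from the standing assumptions. The Lipschitz bound is needed also at iterates outside the local feasible sets, where \cite{FSG} uses it tacitly. Finally, the FBHF theorem \cite[Th.~2]{FSG} fails for some of the step sizes it allows.

\paragraph*{Notation}
We write $\inner{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, $|M|$ for the spectral norm, and $\norm{w}_\Psi^2=\inner{\Psi w,w}$ for $\Psi\succ0$. Vectors are stacked by $\op{col}$. The normal cone $\NC_S(x)$ is empty for $x\notin S$. An operator $\mc T$ is monotone if $\inner{a-a',w-w'}\ge0$ whenever $a\in\mc Tw$ and $a'\in\mc Tw'$; its resolvent is $\mathrm J_{\mc T}=(\op{Id}+\mc T)^{-1}$. Subdifferentials and normal cones are monotone, as one sees by adding two of their defining inequalities. If $g$ is proper, lower semicontinuous and convex, then $\op{prox}_g=\mathrm J_{\partial g}$ is everywhere defined, single-valued and $1$-Lipschitz \cite[\S31]{Rock}.

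\section{Mathematical Setup: The Game and its Variational Equilibria}

The model is that of \cite{FSG}. Agent $i\in\mc I=\{1,\dots,N\}$ controls $x_i\in\R^{n_i}$, and $\bs x=\op{col}(x_1,\dots,x_N)\in\R^n$. Given the decisions $\bs x_{-i}$ of the others, agent $i$ solves
\begin{equation}\label{eq:game}
\min_{x_i}\ f_i(x_i,\bs x_{-i})+g_i(x_i)\quad\text{s.t.}\quad A\bs x\le b,
\end{equation}
where $A=[A_1,\dots,A_N]\in\R^{m\times n}$ and $b=\sum_ib_i$.

\begin{standassumption}[Costs]
Each $g_i:\R^{n_i}\to(-\infty,\infty]$ is convex and lower semicontinuous, with nonempty closed domain $\Omega_i$. Each $f_i(\cdot,\bs x_{-i})$ is convex and of class $C^1$.\fineass
\end{standassumption}

\begin{standassumption}[Slater's condition]\label{ass:slater}
Some $\bs x$ in the relative interior of $\bs\Omega=\prod_i\Omega_i$ satisfies $A\bs x\le b$.\fineass
\end{standassumption}

\begin{standassumption}[Monotonicity]
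On $\bs\Omega$, the pseudo-gradient $F=\op{col}(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$ is monotone and $\frac1\beta$-Lipschitz, with $\beta>0$.\fineass
\end{standassumption}

The algorithms may evaluate the pseudo-gradient outside $\bs\Omega$. We denote the map they evaluate by $\hat F$, and allow it to be \emph{any $\frac1\beta$-Lipschitz map on $\R^n$ that equals $F$ on $\bs\Omega$}. The analysis in \cite{FSG} applies the Lipschitz bound to $F$ at arbitrary points, which is the case $\hat F=F$. If the bound holds only on $\bs\Omega$, one can take $\hat F=F\circ\op{proj}_{\bs\Omega}$, for which each agent projects its own decision. We never assume monotonicity outside $\bs\Omega$.

\begin{definition}[Variational equilibrium]
A point $\bs x^*$ is a v-GNE if there is a common multiplier $\lambda^*\in\R^m$ with
\begin{equation}\label{eq:KKT}
\begin{cases}
0\in\nabla_{x_i}f_i(\bs x^*)+\partial g_i(x_i^*)+A_i^\top\lambda^*,\quad i\in\mc I,\\
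A\bs x^*-b\in\NC_{\R^m_{\ge0}}(\lambda^*).
\end{cases}
\end{equation}
\end{definition}

Such a point is an equilibrium of \eqref{eq:game}. Indeed, by the first line, $x_i^*$ minimizes over $y$ the cost of agent $i$ plus $\inner{\lambda^*,A_i(y-x_i^*)}$. By the second line, $\bs x^*$ is feasible, and the added term is at most $\inner{\lambda^*,b-A\bs x^*}=0$ for every feasible deviation $y$.

\section{Distributed Equilibrium Seeking via Operator Splitting}

Besides $x_i$, agent $i$ stores a multiplier $\lambda_i\in\R^m$ and an auxiliary variable $z_i\in\R^m$. These are exchanged over a graph with weights $w_{ij}\ge0$.

\begin{standassumption}[Graph connectivity]
The weights are symmetric and the graph is connected.\fineass
\end{standassumption}

The Laplacian $\bL$ is the symmetric matrix with $\inner{\bL y,y}=\frac12\sum_{i,j}w_{ij}(y_i-y_j)^2$. Thus $\bL\succeq0$, its kernel consists of the constant vectors, and $\kappa:=|\bL|\le2\Delta$, where $\Delta=\max_i\sum_jw_{ij}$. Put $\bar\bL=\bL\otimes I_m$, $\bA=\op{diag}(A_1,\dots,A_N)$ and $\bar b=\op{col}(b_1,\dots,b_N)$. For $v=\op{col}(\bs x,\bs z,\bs\lambda)\in\setH:=\R^{n+2mN}$, let
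\begin{align*}
\mc Av&=\op{col}(\hat F(\bs x),\,0,\,\bar\bL\bs\lambda+\bar b),\\
\mc Bv&=\op{col}(\bA^\top\bs\lambda,\,\bar\bL\bs\lambda,\,-\bA\bs x-\bar\bL\bs z),\\
\mc Cv&=\textstyle\prod_i\partial g_i(x_i)\times\{0\}\times\NC_{\R^{mN}_{\ge0}}(\bs\lambda).
\end{align*}
Set $\mc D=\mc A+\mc B$ and $\mc Z=\{v\mid0\in\mc Cv+\mc Dv\}$. The constants of \cite{FSG} are
\[
L_{\mc A}=\tfrac1\beta+\kappa,\quad L_{\mc B}=2|\bA|+2\kappa,\quad L_{\mc D}=L_{\mc A}+L_{\mc B}.
\]

\begin{lemma}\label{lem:op}
(i) $\mc C+\mc B$ and $\mc C+\mc D$ are monotone.
(ii) $\mc B$ is $\frac12L_{\mc B}$-Lipschitz and $\mc D$ is $L_{\mc D}$-Lipschitz.
\end{lemma}
\begin{proof}
$\mc B$ is the sum of two skew-symmetric linear maps, of norms $|\bA|$ and $\kappa$. $\mc C$ is monotone block by block. $\mc A$ is $L_{\mc A}$-Lipschitz, and it is monotone on the set where $\bs x\in\bs\Omega$, which contains the domain of $\mc C$. Both claims follow by addition.
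\end{proof}

\begin{lemma}\label{lem:zer}
Given $\bs x$ and $\bs\lambda$, there is a $\bs z$ with $\op{col}(\bs x,\bs z,\bs\lambda)\in\mc Z$ if and only if all the $\lambda_i$ equal one vector $\lambda$ and $(\bs x,\lambda)$ solves \eqref{eq:KKT}.
\end{lemma}
\begin{proof}
The second block of $0\in\mc Cv+\mc Dv$ says that the $\lambda_i$ have a common value $\lambda$. The first block is then the first line of \eqref{eq:KKT}. The third says that all $N$ components of $\bA\bs x-\bar b+\bar\bL\bs z$ lie in $\NC_{\R^m_{\ge0}}(\lambda)$. The range of $\bar\bL$ is $(\ker\bar\bL)^\perp$, the set of $N$-tuples with sum zero. So, as $\bs z$ varies, these components run through all $N$-tuples with sum $A\bs x-b$. Finally, a vector is a sum of $N$ elements of a convex cone exactly when it belongs to that cone.
\end{proof}

The step sizes $\rho_i,\sigma_i,\tau_i>0$ of the variables $x_i,z_i,\lambda_i$ form a diagonal matrix $\Psi^{-1}$, with largest entry $\gamma=|\Psi^{-1}|$. For any $\ell$-Lipschitz map $\mc E$ on $\setH$,
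\begin{equation}\label{eq:lip}
\norm{\Psi^{-1}(\mc Ev-\mc Eu)}_\Psi\le\sqrt\gamma\,\ell\norm{v-u}\le\gamma\ell\norm{v-u}_\Psi.
\end{equation}
The resolvent $\mathrm J_{\Psi^{-1}\mc C}$ acts on $x_i$ as $\op{prox}_{\rho_ig_i}$, on $z_i$ as the identity, and on $\lambda_i$ as the projection onto $\R^m_{\ge0}$. It is therefore continuous on $\setH$.

\subsection{Forward-backward-forward splitting}

The FBF iteration $v^{k+1}=T_{\rm FBF}v^k$ of \cite{FSG} is
\begin{equation}\label{eq:FBF}
\begin{aligned}
u^k&=\mathrm J_{\Psi^{-1}\mc C}(v^k-\Psi^{-1}\mc Dv^k),\\
v^{k+1}&=u^k+\Psi^{-1}(\mc Dv^k-\mc Du^k).
\end{aligned}
\end{equation}
Algorithm \ref{alg} expands it, with $u^k=\op{col}(\tilde{\bs x}^k,\tilde{\bs z}^k,\tilde{\bs\lambda}^k)$ and with the local components of $\mc D$ denoted by
\begin{align*}
d_i^x(v)&=\hat F_i(\bs x)+A_i^\top\lambda_i,\\
d_i^z(v)&=\textstyle\sum_jw_{ij}(\lambda_i-\lambda_j),\\
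d_i^\lambda(v)&=b_i-A_ix_i+d_i^z(v)-\textstyle\sum_jw_{ij}(z_i-z_j).
\end{align*}
The agent-wise listings printed in \cite{FSG} differ in some signs from the compact iterations analyzed there. We follow the compact iterations.

\begin{algorithm}
\caption{Distributed FBF, iteration $k$ of agent $i$}\label{alg}
(1) Obtain the neighbors' components of $v^k$ and set
\begin{align*}
\tilde x_i^k&=\op{prox}_{\rho_ig_i}\big(x_i^k-\rho_id_i^x(v^k)\big)\\
\tilde z_i^k&=z_i^k-\sigma_id_i^z(v^k)\\
\tilde\lambda_i^k&=\op{proj}_{\R^m_{\ge0}}\big(\lambda_i^k-\tau_id_i^\lambda(v^k)\big)
\end{align*}
(2) Obtain the neighbors' components of $u^k$ and set
\begin{align*}
x_i^{k+1}&=\tilde x_i^k+\rho_i\big(d_i^x(v^k)-d_i^x(u^k)\big)\\
z_i^{k+1}&=\tilde z_i^k+\sigma_i\big(d_i^z(v^k)-d_i^z(u^k)\big)\\
\lambda_i^{k+1}&=\tilde\lambda_i^k+\tau_i\big(d_i^\lambda(v^k)-d_i^\lambda(u^k)\big)
\end{align*}
\end{algorithm}

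The step-size condition is the one in \cite[Th.~1]{FSG}.

\begin{assumption}\label{ass:FBF}
$\gamma L_{\mc D}<1$.\fineass
\end{assumption}

\begin{theorem}\label{th:FBF}
Suppose that the game has a v-GNE and that Assumption \ref{ass:FBF} holds. For every $v^0\in\setH$, the sequence $(v^k)$ in \eqref{eq:FBF} converges to a point of $\mc Z$. In particular, $\bs x^k$ converges to a v-GNE, and all the $\lambda_i^k$ converge to one multiplier for it.
\end{theorem}
\begin{proof}
The map $T_{\rm FBF}$ is continuous, and $\mc Z\ne\emptyset$ by Lemma \ref{lem:zer}. By Proposition \ref{prop:step} in Appendix \ref{app:FBF}, every point is either fixed and in $\mc Z$, or is moved strictly closer to each point of $\mc Z$. Proposition \ref{prop:conv} then gives convergence to a point of $\mc Z$, and Lemma \ref{lem:zer} identifies the limit.
\end{proof}

The existence hypothesis loses nothing, since the conclusion implies it. It holds automatically for bounded feasible sets and for strongly monotone games (Appendix \ref{app:ex}). Note also that the proof uses Assumption \ref{ass:FBF} only to know that $\Psi^{-1}\mc D$ strictly shortens $\Psi$-distances. A uniform contraction factor, which the residual estimates in \cite{FSG,Sv,Le} require, plays no role.

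\subsection{Forward-backward-half-forward splitting}

The FBHF iteration $v^{k+1}=T_{\rm FBHF}v^k$ omits $\mc A$ from the second step:
\begin{equation}\label{eq:FBHF}
\begin{aligned}
u^k&=\mathrm J_{\Psi^{-1}\mc C}(v^k-\Psi^{-1}\mc Dv^k),\\
v^{k+1}&=u^k+\Psi^{-1}(\mc Bv^k-\mc Bu^k).
\end{aligned}
\end{equation}

\begin{assumption}[Strong monotonicity]\label{ass:strong}
There is $\eta>0$ such that $F-\eta\op{Id}$ is monotone on $\bs\Omega$.\fineass
\end{assumption}

\begin{assumption}\label{ass:FBHF}
With $\theta=\min\{1/(2\Delta),\eta\beta^2\}$, we have $\gamma/(2\theta)+\gamma^2L_{\mc B}^2/4<1$.\fineass
\end{assumption}

This is the step-size range of \cite[Th.~2.3]{BD} for the constants $\theta$ and $L_{\mc B}/2$. It contains every $\gamma\le1/L_{\mc B}$ with $\gamma<3\theta/2$. The condition stated in \cite{FSG} is $\gamma\le\min\{2\theta,1/L_{\mc B}\}$, which is insufficient even with strict inequality (Example \ref{ex:FBHF}).

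\begin{theorem}\label{th:FBHF}
Under Assumptions \ref{ass:strong} and \ref{ass:FBHF}, the conclusions of Theorem \ref{th:FBF} hold for \eqref{eq:FBHF}.
\end{theorem}
\begin{proof}
A v-GNE exists by Proposition \ref{prop:ex}. Repeat the proof of Theorem \ref{th:FBF}, with Proposition \ref{prop:half} of Appendix \ref{app:FBHF} in place of Proposition \ref{prop:step}.
\end{proof}

\section{Case studies: the role of the hypotheses}\label{sec:ex}

Each game below satisfies all the standing assumptions. We take $N=2$, $n_1=n_2=m=1$ and a single edge of weight $1/40$, so that $\kappa=2\Delta=1/20$. All step sizes equal $\gamma$, and $\bs z^0=0$.

\begin{example}[Existence]
Let $f_i=x_i$, $g_i=0$, $A_i=0$ and $b_i=1$. The first line of \eqref{eq:KKT} reads $0=1$. So $\mc Z$ can be empty, contrary to \cite[Lem.~3]{FSG}.\fineass
\end{example}

\begin{example}[Lipschitz bound outside $\bs\Omega$]
Let $A_i=0$ and $b_i=1$, let $g_1$ be the indicator function of $[0,\infty)$, let $g_2=0$, and let
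\[
f_1=x_1x_2+\tfrac54\min\{x_1,0\}^2,\qquad f_2=-x_1x_2.
\]
On $\bs\Omega$ we have $F(\bs x)=(x_2,-x_1)$, so $\beta=1$ and the origin is a v-GNE. Since $L_{\mc D}=23/20$, the step $\gamma=1/2$ satisfies Assumption \ref{ass:FBF}. Run \eqref{eq:FBF} with $F$ in place of $\hat F$, from $\bs x^0=(4,8)$ and $\bs\lambda^0=0$. Then $\bs z^k$ and $\bs\lambda^k$ stay at zero, while
\[
\tilde{\bs x}^0=(0,10),\quad\bs x^1=(-1,8),\quad\tilde{\bs x}^1=(0,\tfrac{15}2),\quad\bs x^2=\bs x^1.
\]
The sequence $\bs x^k$ stops at an infeasible point. Thus a Lipschitz bound on $\bs\Omega$ alone does not justify evaluating $F$ outside $\bs\Omega$.\fineass
\end{example}

\begin{example}[FBHF step size]\label{ex:FBHF}
Let $\gamma=149/81$, $f_i=\frac12(x_i-1)^2$, $g_i=0$, $A_i=1/(3\gamma)$ and $b_i=0$. Then $\eta=\beta=\theta=1$, so $\gamma<2\theta$, and $\gamma L_{\mc B}=2/3+\gamma/10<1$. Consider states with $x_i=\xi$, $z_i=0$ and $\lambda_i=3\gamma+\mu$ for both agents, where $|\xi|,|\mu|\le1$. The Laplacian terms vanish and the projection is inactive, so \eqref{eq:FBHF} becomes
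\[
\xi^+=(\tfrac89-\gamma)\xi-\tfrac13\mu,\qquad\mu^+=\tfrac13(1-\gamma)\xi+\tfrac89\mu.
\]
This linear map sends $(1,4/27)$ to its negative. From that starting point $x_i^k=(-1)^k$, contrary to \cite[Th.~2]{FSG}.\fineass
\end{example}

\section{Conclusion}

The distributed FBF algorithm converges because its iteration map is continuous and every solution lies strictly beyond the bisector of each step. This gives the theorem of \cite{FSG} for merely monotone games, with nonsmooth local costs and the full range of agent-dependent step sizes. One further completion of squares covers FBHF, under a corrected step-size bound.

\section{Appendix}

\subsection{Convergence of the FBF iteration}\label{app:FBF}

We use the following property of a map $T:\setH\to\setH$: for all $v\in\setH$ and $p\in\mc Z$,
\begin{equation}\label{eq:S}
Tv=v\in\mc Z\quad\text{or}\quad\norm{Tv-p}_\Psi<\norm{v-p}_\Psi.
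\end{equation}

\begin{proposition}\label{prop:step}
Under Assumption \ref{ass:FBF}, $T_{\rm FBF}$ satisfies \eqref{eq:S}.
\end{proposition}
\begin{proof}
Let $u$ and $v^+$ be the points that \eqref{eq:FBF} produces from $v$. The first step means $\Psi(v-u)-\mc Dv\in\mc Cu$. Adding $\mc Du$ gives
\begin{equation}\label{eq:incl}
\Psi(v-v^+)\in\mc Cu+\mc Du.
\end{equation}
If $u=v$, then $v^+=v$, and $v\in\mc Z$ by \eqref{eq:incl}. Otherwise, consider the affine function that vanishes on the bisector,
\begin{equation}\label{eq:phi}
\begin{aligned}
\varphi(w)&=\norm{v-w}_\Psi^2-\norm{v^+-w}_\Psi^2\\
&=\varphi(0)-2\inner{\Psi(v-v^+),w}.
\end{aligned}
\end{equation}
Since $v^+-u=\Psi^{-1}(\mc Dv-\mc Du)$, \eqref{eq:lip} gives $\varphi(u)>0$. Since $\mc C+\mc D$ is monotone and $p\in\mc Z$, \eqref{eq:incl} gives $\inner{\Psi(v-v^+),u-p}\ge0$. Hence $\varphi(p)\ge\varphi(u)>0$.
\end{proof}

\begin{proposition}\label{prop:conv}
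If $\mc Z\ne\emptyset$ and $T$ is continuous and satisfies \eqref{eq:S}, then every orbit $v^{k+1}=Tv^k$ converges to a point of $\mc Z$.
\end{proposition}
\begin{proof}
Fix $p\in\mc Z$ and let $K$ be the closure of $\{v^k\mid k\ge0\}$. It is bounded by \eqref{eq:S}, and $T(K)\subseteq K$ by continuity. Choose $\bar v\in K$ nearest to $p$ in $\norm{\cdot}_\Psi$. The point $T\bar v\in K$ is no nearer, so $\bar v\in\mc Z$ by \eqref{eq:S}. Now \eqref{eq:S}, with $\bar v$ in place of $p$, shows that $\norm{v^k-\bar v}_\Psi$ is nonincreasing. Its infimum is zero because $\bar v\in K$.
\end{proof}

\subsection{Convergence of the FBHF iteration}\label{app:FBHF}

The estimate \eqref{eq:three} below is the analogue of \cite[Lem.~2.8]{Sv}. We derive it without cocoercivity, which $\hat F$ may lack outside $\bs\Omega$.

\begin{proposition}\label{prop:half}
Under Assumptions \ref{ass:strong} and \ref{ass:FBHF}, $T_{\rm FBHF}$ satisfies \eqref{eq:S}.
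\end{proposition}
\begin{proof}
Let \eqref{eq:FBHF} produce $u=\op{col}(\tilde{\bs x},\tilde{\bs z},\tilde{\bs\lambda})$ and $v^+$ from $v=\op{col}(\bs x,\bs z,\bs\lambda)$, and let $p=\op{col}(\bs x^*,\bs z^*,\bs\lambda^*)\in\mc Z$. In place of \eqref{eq:incl} we have
\[
\Psi(v-v^+)-\mc Av\in\mc Cu+\mc Bu.
\]
If $u=v$, then again $v^+=v\in\mc Z$, so assume $u\ne v$. Since $\tilde{\bs x},\bs x^*\in\bs\Omega$, adding and subtracting $F(\tilde{\bs x})$ gives
\begin{align*}
&\inner{\hat F(\bs x)-F(\bs x^*),\tilde{\bs x}-\bs x^*}\\
&\quad\ge\eta\norm{\tilde{\bs x}-\bs x^*}^2-\tfrac1\beta\norm{\bs x-\tilde{\bs x}}\,\norm{\tilde{\bs x}-\bs x^*}\\
&\quad\ge-\norm{\bs x-\tilde{\bs x}}^2/(4\eta\beta^2).
\end{align*}
Since $\bar\bL\succeq0$, polarization gives
\[
\inner{\bar\bL(\bs\lambda-\bs\lambda^*),\tilde{\bs\lambda}-\bs\lambda^*}\ge-\tfrac\kappa4\norm{\bs\lambda-\tilde{\bs\lambda}}^2.
\]
We have $-\mc Ap\in\mc Cp+\mc Bp$, so monotonicity of $\mc C+\mc B$ and these two bounds yield
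\begin{equation}\label{eq:three}
\begin{aligned}
\inner{\Psi(v-v^+),u-p}&\ge\inner{\mc Av-\mc Ap,u-p}\\
&\ge-\norm{v-u}^2/(4\theta).
\end{aligned}
\end{equation}
Define $\varphi$ by \eqref{eq:phi}. By \eqref{eq:three}, and then by \eqref{eq:lip} applied to $\mc B$,
\begin{align*}
\varphi(p)&\ge\varphi(u)-\tfrac\gamma{2\theta}\norm{v-u}_\Psi^2\\
&\ge\big(1-\tfrac14\gamma^2L_{\mc B}^2-\tfrac\gamma{2\theta}\big)\norm{v-u}_\Psi^2,
\end{align*}
which is positive by Assumption \ref{ass:FBHF}.
\end{proof}

\subsection{Existence of a variational equilibrium}\label{app:ex}

The following standard fact is not used in the proof of Theorem \ref{th:FBF}. Let $P=\{\bs x\mid A\bs x\le b\}$ and $\mc X=\bs\Omega\cap P$.

\begin{proposition}\label{prop:ex}
If $\mc X$ is bounded or Assumption \ref{ass:strong} holds, then the game has a v-GNE.
\end{proposition}
\begin{proof}
Let $h$ be the sum of $g(\bs x)=\sum_ig_i(x_i)$ and the indicator function of $P$. For $t>0$, the continuous map $\op{prox}_{th}\circ(\op{Id}-tF)$ sends the nonempty closed convex set $\mc X$ into itself. If $\mc X$ is bounded, it has a fixed point by Brouwer's theorem. Under Assumption \ref{ass:strong}, with $t=\eta\beta^2$, it multiplies squared distances by at most $1-\eta^2\beta^2$, so it has a fixed point by Banach's theorem.

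A fixed point $\bs x^*$ satisfies $-F(\bs x^*)\in\partial h(\bs x^*)$. The sum rule $\partial h=\partial g+\NC_P$ holds whenever the polyhedron $P$ meets the relative interior of the domain of $g$ \cite[Th.~23.8]{Rock}, which is Standing Assumption \ref{ass:slater}. By Farkas' lemma, $\NC_P(\bs x^*)$ consists of the vectors $A^\top\lambda$ with $\lambda\ge0$ and $\inner{\lambda,A\bs x^*-b}=0$. This gives \eqref{eq:KKT}.
\end{proof}

\end{document}
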